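\documentclass[12pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textsc{#1:}}\ \ }

\begin{document}

\title{\bf The minimal dose for approximate eradication in a diffuse interface model of tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\noindent{\bf Abstract.}
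We ask how close to the healthy state $\vp\equiv-1$ one can drive the tumor growth system whose optimal control was studied by Colli, Gilardi, Rocca and Sprekels. The proliferation function is assumed to be $C^{1,1}$, positive between the pure phases and zero elsewhere. The initial data are regular, with $|\vp_0|<1$, and the control $u$ may take both signs. We prove that the least dose $\int_0^T\|u(t)\|_{L^\infty}\dd t$ that achieves the accuracy $\eps$ is of exact order $\log(1/\eps)$ if the potential grows quadratically, or if one requires $|\vp|\le K$ for a fixed $K>1$. For potentials of growth order less than six and no state constraint, it lies between a positive power of $\log(1/\eps)$ and a multiple of $\log(1/\eps)$. For $K=1$ it is at least a power of $1/\eps$. It follows that, for terminal tracking of the healthy state under a large bound $|u|\le R$, every optimal state leaves the physical range. If the initial data are constant, the control $u\equiv-R$ satisfies the first-order optimality conditions with cost at least $cR^{-2}$, while the minimal cost is at most $\exp(-c\sqrt R)$.

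\medskip
\noindent{\bf AMS (MOS) subject classification:} 35K35, 49K20, 93B05, 92C50.

\section{Introduction}

We fix a bounded smooth domain $\Omega\subset\RR^3$ and a time $T>0$, and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. Our starting point is the following problem, in which $R>0$ and $\beta\ge0$.

\medskip\noindent{\bf (CP)}\quad Minimize
\begin{equation}\label{cost}
\cJ(u)=\frac12\int_\Omega|\vp(T)+1|^2\dd x+\frac\beta2\int_Q|u|^2\dd x\dd t
\end{equation}
over all $u$ with $|u|\le R$ a.e.\ in $Q$, where
\begin{align}
&\vp_t-\Delta\mu=P(\vp)(\s-\mu),\qquad \mu=-\Delta\vp+F'(\vp)\quad\text{in }Q,\label{ss1}\\
&\s_t-\Delta\s=-P(\vp)(\s-\mu)+u\quad\text{in }Q,\label{ss2}\\
&\dn\vp=\dn\mu=\dn\s=0\ \text{ on }\Sigma,\qquad \vp(0)=\vp_0,\quad\s(0)=\s_0\ \text{ in }\Omega.\label{ss3}
\end{align}

The system goes back to \cite{HZO}. The values $\vp=1$ and $\vp=-1$ represent tumor and healthy tissue, $\s$ is the nutrient, $F$ is typically a double-well potential, and $P$ is the proliferation function. Problem {\bf(CP)} is the problem of Colli, Gilardi, Rocca and Sprekels \cite{CGRS} with the healthy state as final target. These authors proved that optimal controls exist and derived first-order necessary conditions. We study how good an optimal control can be.

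The control reaches the tumor only through the factor $P(\vp)$, which in the usual models vanishes in healthy tissue. The differentiability theory of \cite{CGRS} assumes that $P$ is nonnegative and locally $C^{1,1}$. This forces $P(\vp)\le C(\vp+1)^2$ near $-1$, so the control degenerates quadratically at the target. We measure a treatment by its \emph{dose}
\[
D(u):=\int_0^T\|u(t)\|_{L^\infty(\Omega)}\dd t .
\]
For spatially constant solutions, the accuracy $\|\vp(T)+1\|_{L^2(\Omega)}\le\eps$ requires a dose of at least $c/\eps$. The true cost is much smaller. Let $F$ be as in \cite{CGRS}, let $P\in C^{1,1}(\RR)$ be positive in $(-1,1)$ and zero elsewhere, and let the initial data be regular with $|\vp_0|<1$; see {\bf(H1)}--{\bf(H3)} below. We prove the following.
\begin{enumerate}
\item[(i)] If $F''$ is bounded, then every control satisfies
\[
\|\vp(T)+1\|_{L^2(\Omega)}\ge\exp\big(-C(1+D(u))\big).
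\]
For general $F$, the same holds among controls whose states obey a fixed bound $|\vp|\le K$. Without such a bound, it holds with a power of $1+D(u)$ in the exponent.
\item[(ii)] The exponential rate is attained. For every $\delta>0$ and all large $M$, some control with $D(u)\le CM$ gives $\|\vp(T)+1\|_{L^\infty(\Omega)}\le Ce^{-cM}$ and $-1-\delta\le\vp<1$.
\item[(iii)] One cannot take $\delta=0$. If $\vp\ge-1$ in $Q$, the error is at least $c(1+D(u))^{-N}$ for some $N$.
\end{enumerate}

These facts limit what can be added to the theory of \cite{CGRS}. Let $\beta=0$ and let $R$ be large. Then no optimal state of {\bf(CP)} stays in $[-1,1]$. For constant initial data, the first-order conditions hold at a control whose cost exceeds the minimum by a factor of at least $\exp(c\sqrt R)$. We do not determine the sharp order of the dose for superquadratic $F$ without a state constraint. Our upper and lower bounds for the optimal value of {\bf(CP)} also have different exponents. As in \cite{CGRS}, we impose no sign on $u$ or $\s$, and the construction in (ii) uses this freedom.

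Well-posedness of the uncontrolled system was established in \cite{FGR}. Long-time behavior and a control problem with free treatment time were studied in \cite{CRW}, and optimality conditions beyond first order were obtained for related models in \cite{EK,CSS}. In \cite{CGMR} a target is reached exactly in finite time, by a feedback that acts directly in the Cahn--Hilliard equation. For the controllability of the Cahn--Hilliard equation itself we refer to \cite{HMT}, and to \cite{MM} for bilinear controls on the circle. The closest work to (i) is \cite{ABCFY}, where a Carleman estimate gives conditional stability for recovering earlier states of such a tumor model from the final values of both $\vp$ and $\s$. The qualitative fact that $\vp(T)\not\equiv-1$ is also accessible by classical backward uniqueness arguments (see, e.g., \cite{Gh}). We know of no earlier result on the order of the minimal dose.

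The main difficulty in (i) is the linear dependence on $D(u)$. If $P(\vp)\s$ is treated as a linear term with a potential of size $D(u)$, the usual logarithmic convexity argument produces $D(u)^2$ in the exponent. We work in $L^\infty(\Omega)$ and use the quadratic degeneracy in place of a spectral gap. In (ii), the difficulty is that the control is switched off wherever $\vp\le-1$. We use the failure of the maximum principle for $\partial_t+\Delta^2$ to create many small wells in which $\vp<-1$, so that the local averages of $\vp+1$ nearly vanish. A small correction then puts the state on a rapidly decaying trajectory. Removing low frequencies and leaving the rest to dissipation is the idea of Lebeau and Robbiano \cite{LR}. Both of our proofs use the classical Lyapunov--Perron formula; compare the nonlinear spectral manifolds of Foias and Saut \cite{FS}.

\paragraph{Plan of the paper.}
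Section 2 contains the hypotheses and the linear estimates. The lower bound is proved in Section 3 (Theorem \ref{lower}), and the controls are constructed in Section 4 (Theorem \ref{upper}). Section 5 treats the minimal dose and {\bf(CP)}.

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\|\cdot\|_{r\to\infty}$ for the operator norm from $L^r(\Omega)$ to $L^\infty(\Omega)$. We set
\[
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\dn v=0\}.
\]
The operator $B:=-\Delta$ has domain $W$, and $X:=\{v\in W:Bv\in C^0(\overline\Omega)\}\subset C^1(\overline\Omega)$. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega,T,F,P,\vp_0,\s_0$.

\section{General assumptions and preliminary results}

The following hypotheses are in force throughout.

\medskip\noindent
{\bf(H1)}\ $F=F_0+F_1$ with $F_0,F_1\in C^4(\RR)$, and there are $\alpha>0$ and $\rho\in[2,6)$ such that, for all $\xi\in\RR$,
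\[
|F_1''(\xi)|\le\alpha,\qquad \alpha^{-1}\le\frac{F_0''(\xi)}{1+|\xi|^{\rho-2}}\le\alpha,\qquad F(\xi)\ge\alpha^{-1}|\xi|-\alpha .
\]
{\bf(H2)}\ $P\in C^{1,1}(\RR)$ is positive in $(-1,1)$ and vanishes elsewhere.

\smallskip\noindent
{\bf(H3)}\ $\vp_0\in X\cap H^3(\Omega)$, $\s_0\in X$, and $|\vp_0|<1$ in $\overline\Omega$.

\medskip
Here {\bf(H1)} is the assumption on $F$ made in \cite{CGRS}, while {\bf(H2)} and {\bf(H3)} are special cases of the assumptions made there. An example is $P(\xi)=(1-\xi^2)_+^2$ together with $F(\xi)=\frac14(1-\xi^2)^2$, for which $\rho=4$. If this $F$ is modified to grow quadratically at infinity, then $\rho=2$.

By \cite[Thm.~2.1]{CGRS}, for each $u\in L^2(Q)$ the system \eqref{ss1}--\eqref{ss3} has a unique solution with
\begin{equation}\label{reg}
\begin{split}
&\vp\in H^1(0,T;V)\cap L^\infty(0,T;W\cap H^3(\Omega)),\qquad\Delta\vp\in L^2(0,T;W),\\
&\mu\in L^\infty(0,T;V)\cap L^2(0,T;W),\qquad\s\in H^1(0,T;H)\cap L^2(0,T;W).
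\end{split}
\end{equation}
We call it the state associated with $u$. In particular, $\vp\in C^0(\overline Q)$ and $\nabla\vp$ is bounded.

Put
\[
\psi:=\vp+1,\quad\psi_0:=\vp_0+1,\quad b:=F''(-1),\quad f(\xi):=F'(\xi-1)-F'(-1)-b\xi .
\]
Then $f(0)=f'(0)=0$, and {\bf(H2)} gives
\begin{equation}\label{quad}
P(\xi-1)\le C\min\{1,\xi^2\},\qquad |P'(\xi-1)|\le C|\xi| .
\end{equation}
For a small parameter $h>0$, we introduce the fast time $s:=t/h^2$ and the operators
\[
L:=hB,\qquad\cL:=L^2+bhL .
\]
We keep the same letters for the unknowns as functions of $s$. Equation \eqref{ss1} becomes
\begin{equation}\label{fast}
\psi_s+\cL\psi=-hLf(\psi)+h^2P(\vp)(\s-\mu).
\end{equation}

We need the following known facts; see \cite[Lemmas 3.2 and 3.5, Prop.~4.1]{Ta}.

\begin{lemma}\label{heat}
Let $m$ be a Schwartz function, let $1\le r\le\infty$, and let $\Phi_\theta$ be the kernel of $e^{-\theta B}$. For $0<\theta\le1$,
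\begin{gather}
\|m(\theta B)\|_{r\to\infty}\le C_m\,\theta^{-3/(2r)},\label{mult}\\
\|\nabla e^{-\theta B}\|_{\infty\to\infty}\le C\theta^{-1/2},\qquad
0\le\Phi_\theta(x,y)\le C\theta^{-3/2}e^{-c|x-y|^2/\theta}.\label{gauss}
\end{gather}
\end{lemma}

By the Banach--Steinhaus theorem, $C_m$ can be chosen uniformly for $m$ in a bounded subset of the Schwartz space. Only the values of $m$ on $[0,\infty)$ matter, so we check such bounds on this half-line.

The identity $v=e^{-\theta B}v+\int_0^\theta e^{-\tau B}Bv\dd\tau$ yields, for $v\in W$ and $0<\theta\le1$,
\begin{equation}\label{interp}
\|v\|_\infty+\theta^{1/2}\|\nabla v\|_\infty\le C\big(\theta^{-3/(2r)}\|v\|_r+\theta\|Bv\|_\infty\big).
\end{equation}
Since $\Phi_\theta(x,\cdot)$ has integral one, \eqref{gauss} also gives $\|v-e^{-\theta B}v\|_\infty\le C\theta^{1/2}\|\nabla v\|_\infty$. Combining this with \eqref{mult} for $m(\xi)=\xi^2e^{-\xi^2}/(1-e^{-\xi})$ and $\theta=\sqrt\tau$, we obtain
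\begin{equation}\label{lip}
\|B^2e^{-\tau B^2}v\|_\infty\le C\tau^{-3/4}\|\nabla v\|_\infty\qquad(0<\tau\le1).
\end{equation}
Finite linear combinations of eigenfunctions of $B$ are dense in $C^0(\overline\Omega)$. Indeed, for continuous $v$ the function $e^{-\theta B}v$ has a uniformly convergent eigenfunction expansion and tends uniformly to $v$ as $\theta\to0$.

Fix $\chi\in C_c^\infty(\RR)$ with $\chi(\xi)=1$ for $\xi^2\le1.2$ and $\chi(\xi)=0$ for $\xi^2\ge1.3$.

\begin{lemma}\label{semi}
Let $0<\kappa\le1$, $0<h\le\kappa/2$, $20|b|h\le\kappa$, and $\Pi:=\chi(L/\kappa)$. For $j\in\{0,1,2,3\}$ and $1\le r\le\infty$,
\begin{align}
\|L^je^{-s\cL}\|_{r\to\infty}&\le Ch^{-\frac3{2r}}s^{-\frac j2-\frac3{4r}}&&(0<s\le2),\label{short}\\
\|L^j(1-\Pi)e^{-s\cL}\|_{r\to\infty}&\le C_\kappa h^{-\frac3{2r}}s^{-\frac j2-\frac3{4r}}e^{-1.1\kappa^2s}&&(s>0),\label{high}\\
\|L^j\Pi e^{s\cL}\|_{r\to\infty}&\le C_\kappa h^{-\frac3{2r}}e^{1.4\kappa^2s}&&(s\ge0).\label{low}
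\end{align}
Moreover, $\|e^{-s\cL}\|_{\infty\to\infty}\le C$ for $0\le s\le T/h^2$. No constant depends on $h$, and $C$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
With $\theta=h\sqrt s$ we have $L^je^{-s\cL}=s^{-j/2}m(\theta B)$, where $m(\xi)=\xi^je^{-\xi^2-b\theta\xi}$. Thus \eqref{mult} gives \eqref{short} for all $s\le h^{-2}$. The last assertion follows from the semigroup property. Since $\Pi$ is uniformly bounded on $L^\infty(\Omega)$, we also get \eqref{high} for $s\le2$.

For $\xi\ge0$ in the support of $1-\chi(\cdot/\kappa)$, we have $\xi^2+bh\xi\ge0.95\,\xi^2\ge1.14\,\kappa^2$. In the support of $\chi(\cdot/\kappa)$, we have $\xi^2+bh\xi\le1.36\,\kappa^2$. Hence, for fixed $\kappa$, the functions
\[
s^3e^{1.1\kappa^2s}\xi^j(1-\chi(\xi/\kappa))e^{-s(\xi^2+bh\xi)}\ \ (s\ge2),\qquad
e^{-1.4\kappa^2s}\xi^j\chi(\xi/\kappa)e^{s(\xi^2+bh\xi)}\ \ (s\ge0)
\]
have Schwartz seminorms bounded uniformly in $s$ and $h$. It remains to apply \eqref{mult} with $\theta=h$.
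\end{proof}

By density, $e^{-s\cL}$ is a strongly continuous semigroup on $C^0(\overline\Omega)$, and hence on $X$.

\section{A lower bound for the final state}

For $u\in L^2(Q)$ with state $(\vp,\mu,\s)$, put
\begin{gather*}
M_0:=1+\|u\|_{L^1(0,T;H)},\qquad E:=\|B\psi\|_{L^\infty(Q)},\\
\Lambda:=1+\max\{|F''(\xi)|:|\xi|\le1+\|\vp\|_{L^\infty(Q)}\}.
\end{gather*}
We first derive a priori bounds with explicit dependence on $u$.

\begin{lemma}\label{apriori}
Suppose that {\bf(H1)}--{\bf(H3)} hold. For every $u\in L^2(Q)$,
\begin{gather}
\|\vp\|_{L^\infty(0,T;V)}+\|\s\|_{L^\infty(0,T;H)}\le CM_0,\label{a1}\\
\|\s\|_{L^\infty(Q)}\le C(1+D(u)),\qquad\|\s\|_{L^\infty(0,T;L^6(\Omega))}\le C(1+\|u\|_{L^2(Q)}),\label{a2}\\
E\le C\Lambda^{5/4}M_0,\qquad\|\psi\|_{L^\infty(Q)}\le C\Lambda^{1/4}M_0,\qquad\Lambda\le CM_0^{4(\rho-2)/(6-\rho)}.\label{a3}
\end{gather}
\end{lemma}

\begin{proof}
The regularity \eqref{reg} justifies the computations below.

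\step{First estimate}
Testing the first equation in \eqref{ss1} by $\mu$ and \eqref{ss2} by $\s$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega\Big(\frac{|\nabla\vp|^2}2+F(\vp)+\frac{\s^2}2\Big)
+\int_\Omega\big(|\nabla\mu|^2+|\nabla\s|^2+P(\vp)(\s-\mu)^2\big)=\int_\Omega u\s .
\]
Since $F$ is bounded below and $P$ is bounded, it follows that
\[
\sup_t\big(\|\nabla\vp\|_2+\|\s\|_2\big)+\|\nabla\mu\|_{L^2(Q)}+\|P(\vp)(\s-\mu)\|_{L^2(Q)}\le CM_0 .
\]
The identity $\frac{\mathrm d}{\mathrm dt}\int_\Omega(\vp+\s)=\int_\Omega u$ bounds the mean of $\vp$ by $CM_0$. This proves \eqref{a1}. Testing \eqref{ss2} by $\s_t$ and using $V\subset L^6(\Omega)$, we obtain the second bound in \eqref{a2}.

\step{Second estimate}
Let $\mu_\Omega$ be the spatial mean of $\mu$, and let $v:=F_0'(\vp)-\mu_\Omega$. Then
\[
B\vp+v=\mu-\mu_\Omega-F_1'(\vp).
\]
We test by $v^5$. As $F_0''\ge0$, the norm $\|v\|_6$ is at most the $L^6$ norm of the right-hand side. Hence $\|B\vp\|_6\le C(\|\nabla\mu\|_2+M_0)$. Because $P(\vp)=0$ where $|\vp|\ge1$, we have
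\begin{equation}\label{Pmu}
P(\vp)|\mu|\le P(\vp)(C+|B\vp|),
\end{equation}
and so $\|P(\vp)\mu\|_{L^2(0,T;L^6(\Omega))}\le CM_0$. The comparison principle for $\s_t+B\s+P(\vp)\s=u+P(\vp)\mu$ now gives
\[
\|\s(t)\|_\infty\le\|\s_0\|_\infty+D(u)+C\int_0^t(t-\tau)^{-1/4}\|P(\vp)\mu\|_6\dd\tau\le C(1+D(u)).
\]

\step{Third estimate}
We have $\psi_t+B^2\psi=-BF'(\vp)+g$ with $g:=P(\vp)(\s-\mu)$. Here $\|g\|_2\le C(M_0+\|B\psi\|_2)$ by \eqref{Pmu}. Let $0<\theta\le1$ and $t_0:=\max\{0,t-\theta^2\}$. Duhamel's formula on $(t_0,t)$, with \eqref{mult} and \eqref{lip}, yields
\[
\|B\psi(t)\|_\infty\le C\theta^{-5/4}M_0+C\int_{t_0}^t\Big(\frac{\Lambda\|\nabla\psi(\tau)\|_\infty}{(t-\tau)^{3/4}}+\frac{\|g(\tau)\|_2}{(t-\tau)^{7/8}}\Big)\dd\tau .
\]
For the first term we used $\|\psi(t_0)\|_6\le CM_0$ if $t_0>0$, and $B\psi_0\in L^\infty(\Omega)$ if $t_0=0$. By \eqref{reg}, this shows that $E<\infty$. Moreover, \eqref{interp} with $r=6$ gives
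\[
\|\psi\|_\infty+\theta^{1/2}\|\nabla\psi\|_\infty\le C(\theta^{-1/4}M_0+\theta E).
\]
Therefore
\[
E\le C(\theta^{-5/4}+\Lambda\theta^{-1/4})M_0+C(\Lambda\theta+\theta^{1/4})E .
\]
The choice $\theta=c/\Lambda$ with small $c$ proves the first two bounds in \eqref{a3}. Finally, {\bf(H1)} gives $\Lambda\le C(\Lambda^{1/4}M_0)^{\rho-2}$, which implies the third because $\rho<6$.
\end{proof}

\begin{theorem}\label{lower}
Suppose that {\bf(H1)}--{\bf(H3)} hold. For every $u\in L^2(Q)$,
\begin{equation}\label{main}
\|\vp(T)+1\|_2\ge\exp(-C\Lambda^3M),\qquad M:=\min\big\{1+D(u),\ (1+\|u\|_{L^2(Q)})^{8/7}\big\}.
\end{equation}
In particular, with $\nu:=1+12(\rho-2)/(6-\rho)$,
\begin{equation}\label{main2}
\|\vp(T)+1\|_2\ge\exp\Big(-C\min\big\{(1+D(u))^\nu,\ (1+\|u\|_{L^2(Q)})^{\nu+1/7}\big\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{a3} it suffices to prove \eqref{main}. We have $M_0\le CM$. By \eqref{a2} there is $r\in\{6,\infty\}$ with $\sup_t\|\s(t)\|_r\le CM^{1-3/(4r)}$. We use \eqref{fast} and Lemma \ref{semi} with
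\[
\kappa=1,\qquad h:=(\gamma\Lambda^3M)^{-1/2},\qquad S:=T/h^2,
\]
where $\gamma\ge1$ is a large constant that will not depend on $u$. Let $g$ now denote the right-hand side of \eqref{fast}. Solving for $(1-\Pi)\psi$ forward in time and for $\Pi\psi$ backward in time, we get, for $0\le s\le S$,
\begin{equation}\label{LP}
\begin{split}
\psi(s)={}&(1-\Pi)e^{-s\cL}\psi_0+\int_0^s(1-\Pi)e^{-(s-\tau)\cL}g(\tau)\dd\tau\\
&+\Pi e^{(S-s)\cL}\psi(S)-\int_s^S\Pi e^{(\tau-s)\cL}g(\tau)\dd\tau .
\end{split}
\end{equation}
Define
\[
d(s):=\|\psi(s)\|_\infty,\qquad n:=\min\{d,d^{2/3}\},\qquad k:=\max_{0\le s\le S}e^sn(s),\qquad\bar n(s):=ke^{-s}.
\]
Then $n\le\bar n$ and $d=\max\{n,n^{3/2}\}$. Also $k\ge n(0)>0$, and $n(0)$ does not depend on $u$.

\step{Estimate of the integrals}
Let $A:=1+\|\psi\|_{L^\infty(Q)}$. Considering $d\le1$ and $d\ge1$ separately, and using \eqref{quad}, we find
\[
\|f(\psi)\|_\infty\le C\Lambda\min\{d,d^2\}\le C\Lambda A^{1/3}\min\{n,n^2\},\qquad
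\|P(\vp)\|_\infty\le C\min\{n,n^2\}.
\]
We apply \eqref{high} and \eqref{low} to the three parts $-hLf(\psi)$, $h^2P(\vp)\s$ and $-h^2P(\vp)\mu$ of $g$. The second part is measured in $L^r(\Omega)$, and for the third we use \eqref{Pmu}. This produces the factor
\[
\vartheta:=h\Lambda A^{1/3}+(h^2M)^{1-3/(4r)}+h^2(1+E),
\]
and $\vartheta\le C\gamma^{-1/2}$ by \eqref{a3}. Since $\min\{n,n^2\}\le\bar n$, the $L^\infty$ norm of the first integral in \eqref{LP} is at most
\[
C\vartheta\int_0^s\big(1+(s-\tau)^{-1/2}\big)e^{-1.1(s-\tau)}\,\bar n(\tau)\dd\tau\le C\vartheta\,\bar n(s).
\]
Since also $\min\{n,n^2\}\le\bar n^{3/2}$, that of the second is at most
\[
C\vartheta\int_s^Se^{1.4(\tau-s)}\,\bar n(\tau)^{3/2}\dd\tau\le C\vartheta\,\bar n(s)^{3/2}.
\]

\step{Estimate of the end terms}
Any fixed finite combination of eigenfunctions is annihilated by $1-\Pi$ when $h$ is small. By density and \eqref{high},
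\[
\|(1-\Pi)e^{-s\cL}\psi_0\|_\infty\le\eps(h)e^{-s},
\]
where $\eps(h)\to0$ as $h\to0$ and the function $\eps(\cdot)$ does not depend on $u$. By \eqref{low} with exponent $2$,
\[
\|\Pi e^{(S-s)\cL}\psi(S)\|_\infty\le Ch^{-3/4}e^{3(S-s)/2}\|\psi(S)\|_2 .
\]

\step{Conclusion of the proof}
Take $s$ at which the maximum defining $k$ is attained. There $d(s)=\max\{\bar n(s),\bar n(s)^{3/2}\}$. Taking norms in \eqref{LP} and dividing by $d(s)$, we obtain
\[
1\le\frac{\eps(h)}{n(0)}+C\gamma^{-1/2}+\frac{Ch^{-3/4}e^{3S/2}}{n(0)^{3/2}}\,\|\psi(S)\|_2 .
\]
As $h\le\gamma^{-1/2}$, we can fix $\gamma$, independently of $u$, so that the first two terms on the right add up to at most $1/2$. Then $\|\psi(S)\|_2\ge ch^{3/4}e^{-3T/(2h^2)}\ge e^{-C/h^2}$, which is \eqref{main}.
\end{proof}

\begin{remark}
The positivity of $P$ in $(-1,1)$ was not used, and the condition $|\vp_0|<1$ was used only through $\vp_0\not\equiv-1$.
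\end{remark}

\section{Controls that attain the exponential rate}

\begin{theorem}\label{upper}
Suppose that {\bf(H1)}--{\bf(H3)} hold, and let $\delta>0$. There are $c,C>0$, depending also on $\delta$, such that for every sufficiently large $M$ there is a control $u$ with
\begin{equation}\label{usize}
D(u)\le CM,\qquad\|u\|_{L^2(Q)}\le CM^{3/2},\qquad\|u\|_{L^\infty(Q)}\le CM^2,
\end{equation}
whose state satisfies
\begin{equation}\label{decay}
-1-\delta\le\vp<1\ \text{ in }\overline Q,\qquad\|\vp(t)+1\|_\infty\le Ce^{-cMt}\ \text{ for }0\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
We work with \eqref{fast} for $h:=M^{-1/2}$, and we give $X$ the norm $|v|_h:=\|v\|_\infty+\|Lv\|_\infty$. By \eqref{interp},
\begin{equation}\label{grad}
h^{1/2}\|\nabla v\|_\infty\le C|v|_h .
\end{equation}
For $\s=\s_0$, the right-hand side of \eqref{fast} equals $\cN(\psi)$, where
\[
\cN(v):=-hLf(v)+P(v-1)\big(h^2\s_0-hLv-h^2F'(v-1)\big).
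\]
We shall find an exponentially decaying solution of
\begin{equation}\label{goal}
\psi_s+\cL\psi=\cN(\psi)+G,\qquad\psi(0)=\psi_0,
\end{equation}
with a source $G$ that acts only where $P(\psi-1)$ is bounded away from zero. Such a source can be generated by the nutrient. We choose three small parameters in the order $a$, $\kappa$, $h$, with $a,\kappa\le1/2$. Until $a$ and $\kappa$ are fixed in the third step, constants depend on none of the three.

\step{First step}
We construct a single well. Since $\Delta^2|y|^4=120$ in $\RR^3$, the polynomial
\[
z_*(y,s):=|y|^4-1+120(2-s)
\]
solves $(\partial_s+\Delta^2)z_*=0$. Take smooth functions $\zeta_1,\zeta_2$ with values in $[0,1]$ such that $\zeta_1(y)=1$ for $|y|\le1$, $\zeta_1(y)=0$ for $|y|^4\ge2$, $\zeta_2(s)=0$ for $s\le1$, and $\zeta_2(s)=1$ for $s\ge3/2$. Put $z:=\zeta_1\zeta_2z_*$ on $\RR^3\times[0,2]$. If $z(y,s)<0$, then $|y|<1$ and $s>3/2$, so that $z=z_*$ near $(y,s)$. Hence
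\begin{equation}\label{sign}
z\ge0\quad\text{wherever}\quad(\partial_s+\Delta^2)z\ne0 .
\end{equation}
The mean of $|y|^4$ over the ball $\{|y|^4\le2\}$ is $6/7$. Consequently,
\[
c_0:=-\int_{\RR^3}z(y,2)\dd y\ge\int_{|y|^4\le2}(1-|y|^4)\dd y>0 .
\]

\step{Second step}
We distribute wells over $\Omega$. Let $\ell:=\sqrt h$, and take a maximal family of disjoint open balls of radius $2\ell$ in $\Omega$, with centers $x_i$. Let $\Omega_i\subset\Omega$ be the Voronoi cell of $x_i$; it contains the $i$-th ball. For small $h$, every point of $\Omega$ lies in some ball of radius $2\ell$ contained in $\Omega$. By maximality, $\Omega_i$ lies within distance $6\ell$ of $x_i$. Set
\[
z^h(x,s):=\sum_i\frac{|\Omega_i|}{c_0\ell^3}\,z\Big(\frac{x-x_i}\ell,s\Big).
\]
The summands have disjoint compact supports in $\Omega$, their coefficients are uniformly bounded, and $L$ acts on them as $-\Delta_y$. Thus each of the functions $\partial_s^iL^jz^h$ is bounded uniformly in $h$.

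Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,1/4]$ and $\eta=1$ on $[3/4,\infty)$. For $0\le s\le2$, define
\[
Z:=(1-\eta)\psi_0+a\eta+az^h .
\]
By the choice of the coefficients,
\begin{equation}\label{mean}
\int_{\Omega_i}Z(x,2)\dd x=0\quad\text{for every }i .
\end{equation}
Let $\omega(s)\in[0,1]$ be smooth, equal to $1$ for $s\le2-\kappa$ and to $0$ for $s\ge2-\kappa/2$. Put
\[
G_0:=\eta'(a-\psi_0)+a\,\omega\,(\partial_s+L^2)z^h,
\]
extended by zero for $s>2$, and let $\Gamma:=(\overline\Omega\times[0,1])\cup\{G_0\ne0\}$. For $1\le s\le2$ we have $|Z|\le C_1a$. We require that $C_1a\le1$ and $a\le\psi_0\le2-2a$, which is possible by {\bf(H3)}. Then \eqref{sign} gives
\begin{equation}\label{good}
a\le Z\le2-2a\quad\text{on }\Gamma .
\end{equation}

Let $\Psi$ solve $\Psi_s+\cL\Psi=G_0$ for $s>0$, with $\Psi(0)=\psi_0$. On $(0,2)$ we have, in the dual of $W$,
\[
(\partial_s+\cL)(Z-\Psi)=(1-\eta)(L+bh)L\psi_0+a(1-\omega)(\partial_s+L^2)z^h+abhLz^h .
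\]
Since $\|L\psi_0\|_\infty\le Ch$, Duhamel's formula and \eqref{short} give
\begin{equation}\label{close}
\|\Psi(s)-Z(s)\|_\infty\le C(\kappa+h),\qquad|\Psi(s)|_h\le C\qquad(0\le s\le2).
\end{equation}

\step{Third step}
We remove the low frequencies. Let $\theta:=h/\kappa$ and $x\in\Omega$. Since $\Phi_\theta(x,\cdot)=e^{-\theta B/2}\Phi_{\theta/2}(x,\cdot)$, the bounds \eqref{gauss} show that $\Phi_\theta(x,\cdot)$ oscillates by at most $C\ell\theta^{-2}$ on each cell. The cells that meet the ball with center $x$ and radius $\kappa^{-1/8}\sqrt\theta$ have total volume at most $C\kappa^{-3/8}\theta^{3/2}$. By \eqref{mean}, their contribution to $(e^{-\theta B}Z(2))(x)$ is at most
\[
C\kappa^{-3/8}\ell\,\theta^{-1/2}=C\kappa^{1/8}
\]
in absolute value. By the Gaussian bound, the same is true of the remaining cells. Thus $\|e^{-\theta B}Z(2)\|_\infty\le C\kappa^{1/8}$.

Let $\Pi=\chi(L/\kappa)$ and $w_0:=\Pi e^{2\cL}\Psi(2)$. We can write $\Pi e^{2\cL}=m(\theta B)e^{-\theta B}$ with
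\[
m(\xi)=\chi(\xi)\exp(\xi+2\kappa^2\xi^2+2bh\kappa\xi),
\]
and these multipliers are bounded in the Schwartz space uniformly in $\kappa$ and $h$. With \eqref{close}, we conclude that $\|w_0\|_\infty\le C(\kappa^{1/8}+h)$. Hence the function
\[
Y(s):=\Psi(s)-\eta(s)e^{-s\cL}w_0
\]
satisfies $\|Y(s)-Z(s)\|_\infty\le C_2(\kappa^{1/8}+h)$ for $0\le s\le2$. For $s\ge2$,
\begin{equation}\label{Ylate}
Y(s)=e^{-(s-2)\cL}Y(2)=(1-\Pi)e^{-(s-2)\cL}\Psi(2).
\end{equation}
Suppose that $C_2(\kappa^{1/8}+h)\le a/4$. By the last assertion of Lemma \ref{semi}, we then have
\begin{equation}\label{Ysmall}
|Y-Z|\le a/4\ \text{ for }0\le s\le2,\qquad|Y|\le C_3a\ \text{ for }1\le s\le T/h^2 .
\end{equation}
We now fix $a$ so that, in addition to the earlier requirements, $(C_3+1)a\le\min\{\delta,1\}$. Then we fix $\kappa$ with $C_2\kappa^{1/8}\le a/8$, so that \eqref{Ysmall} holds for small $h$. From here on, constants may depend on $a$ and $\kappa$, but not on $h$.

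\step{Fourth step}
We restore the nonlinear terms. Let $\mathcal E$ be the Banach space of continuous functions $v:[0,\infty)\to X$ with
\[
\|v\|_{\mathcal E}:=\sup_{s\ge0}e^{\kappa^2s}|v(s)|_h<\infty .
\]
By \eqref{close}, \eqref{Ylate} and Lemma \ref{semi}, we have $\|Y\|_{\mathcal E}\le C$. For continuous $g:[0,\infty)\to C^0(\overline\Omega)$ with $[g]:=\sup_se^{2\kappa^2s}\|g(s)\|_\infty<\infty$, define
\[
w[g]:=\int_0^\infty\Pi e^{\tau\cL}g(\tau)\dd\tau,\qquad
(\mathcal Tg)(s):=\int_0^se^{-(s-\tau)\cL}g(\tau)\dd\tau-\eta(s)e^{-s\cL}w[g].
\]
By \eqref{low}, $|w[g]|_h\le C[g]$. For $s\ge1$,
\[
(\mathcal Tg)(s)=\int_0^s(1-\Pi)e^{-(s-\tau)\cL}g(\tau)\dd\tau-\int_s^\infty\Pi e^{(\tau-s)\cL}g(\tau)\dd\tau .
\]
Using \eqref{short} for $s\le1$, and \eqref{high} and \eqref{low} for $s\ge1$, we get $\|\mathcal Tg\|_{\mathcal E}\le C[g]$.

Next, $Lf(v)=f'(v)Lv-f''(v)\,h|\nabla v|^2$, where $f\in C^3(\RR)$ and $f'(0)=0$. Together with \eqref{quad} and \eqref{grad}, this shows that $\cN$ maps $X$ into $C^0(\overline\Omega)$, that $\cN(0)=0$, and that
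\begin{equation}\label{Nlip}
\|\cN(v_1)-\cN(v_2)\|_\infty\le Ch\,(|v_1|_h+|v_2|_h)\,|v_1-v_2|_h
\end{equation}
whenever $|v_1|_h,|v_2|_h\le\|Y\|_{\mathcal E}+1$. For small $h$, the map $\psi\mapsto Y+\mathcal T\cN(\psi)$ is therefore a contraction of the closed unit ball of $\mathcal E$ centered at $Y$. Its fixed point $\psi$ satisfies $\|\psi-Y\|_{\mathcal E}\le Ch\le a/4$. It is a mild solution of \eqref{goal} with
\[
G:=G_0-\eta'(s)e^{-s\cL}\big(w_0+w[\cN(\psi)]\big).
\]
The source $G$ vanishes outside $\Gamma$ and for $s\notin[1/4,2]$, and $|G(s)|_h+\|G_s(s)\|_\infty\le C$. By \eqref{good} and \eqref{Ysmall},
\begin{equation}\label{sep}
a/2\le\psi\le2-a\quad\text{on }\Gamma,
\end{equation}
and $|\psi|\le\min\{\delta,1\}$ for $1\le s\le T/h^2$. Since $\|\psi\|_{\mathcal E}\le C$ and $s=Mt$, the function $\vp:=\psi-1$ satisfies \eqref{decay}.

\step{Conclusion of the proof}
It remains to produce $\s$ and $u$. The function $g:=\cN(\psi)+G$ is bounded uniformly in $h$. By \eqref{short}, Duhamel's formula gives
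\[
|\psi(s)-\psi(s')|_h\le C|s-s'|^{1/2}\qquad\text{for }s,s'\in[1/8,2].
\]
By \eqref{Nlip}, $g$ is then H\"older continuous on this interval with values in $C^0(\overline\Omega)$, again uniformly in $h$. The standard formula
\[
\psi_s(s)=e^{-(s-\frac18)\cL}g(s)-\cL e^{-(s-\frac18)\cL}\psi(\tfrac18)-\int_{1/8}^s\cL e^{-(s-\tau)\cL}\big(g(\tau)-g(s)\big)\dd\tau
\]
shows that $\|\psi_s(s)\|_\infty\le C$ for $1/4\le s\le2$.

Choose $\varpi\in C^{1,1}(\RR)$ with $\varpi(\xi)=1/P(\xi-1)$ on $[a/2,2-a]$, and put $v:=G\varpi(\psi)$. By \eqref{sep}, $P(\vp)v=G$. The chain rule and \eqref{grad} show that $v(s)\in W$ and that $v$, $v_s$ and $Lv$ are bounded uniformly in $h$. Returning to the time $t$, define
\[
\mu:=B\vp+F'(\vp),\qquad\s:=\s_0+h^{-2}v,\qquad u:=\s_t+B\s+P(\vp)(\s-\mu).
\]
Then \eqref{goal} is exactly \eqref{fast}. Its right-hand side is bounded and $\psi_0\in W$, so $\vp\in H^1(0,T;H)$ and $B\vp,\mu\in L^2(0,T;W)$. Thus $(\vp,\mu,\s)$ is a bounded strong solution of \eqref{ss1}--\eqref{ss3}.

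This solution coincides with the state associated with $u$. Indeed, let $\hat\vp$ and $\hat\s$ be the differences between the two. The reaction terms differ by at most $C(|\hat\vp|+|B\hat\vp|+|\hat\s|)$, with a constant that may depend on $u$. Testing the differences of the two evolution equations by $\hat\vp$ and $\hat\s$ and applying Gronwall's lemma gives $\hat\vp=\hat\s=0$.

Finally, $\s_t=h^{-4}v_s$, $B\s=B\s_0+h^{-3}Lv$ and $|\mu|\le C/h$, while $v=0$ for $t\ge2h^2$. Hence $|u|\le CM^2$ for $t\le2/M$, and $|u|\le CM^{1/2}$ afterwards. This proves \eqref{usize}.
\end{proof}

\section{The control problem}

\paragraph{Restricted treatments.}
The controls of Theorem \ref{upper} oscillate in space and push $\vp$ slightly below $-1$. The next result shows what happens without these features.

\begin{proposition}\label{slow}
Suppose that {\bf(H1)}--{\bf(H3)} hold, let $u\in L^2(Q)$, and put $M_0=1+\|u\|_{L^1(0,T;H)}$.
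\begin{enumerate}
\item[\rm(i)] If $\vp\ge-1$ in $Q$, then $\|\vp(T)+1\|_2\ge cM_0^{-N}$, where $N>0$ depends only on $\rho$.
\item[\rm(ii)] If $\vp_0$, $\s_0$ and $u$ do not depend on $x$, then neither does the state, $|\vp|<1$, and $\vp(T)+1\ge c/M_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $y(t):=\int_\Omega\psi(t)=\|\psi(t)\|_1$. Whenever $0<y\le1$, the inequality \eqref{interp} with $r=1$ and $\theta=y^{2/5}$ gives $\|\psi\|_\infty\le C(1+E)y^{2/5}$. Also $\|\psi\|_4^2\le y^{1/2}\|\psi\|_\infty^{3/2}$. At such times, \eqref{quad}, \eqref{a1} and \eqref{Pmu} yield
\[
y'=\int_\Omega P(\vp)(\s-\mu)\ge-C(M_0+E)\|\psi\|_4^2\ge-C(M_0+E)^{5/2}y^{11/10}.
\]
Since $y(0)>0$, integration gives $y(T)\ge c(M_0+E)^{-25}$. By \eqref{a3}, $E$ is bounded by a constant times a power of $M_0$.

(ii) By uniqueness, the state solves the ordinary differential equations
\[
\vp'=P(\vp)(\s-F'(\vp)),\qquad(\vp+\s)'=u .
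\]
As $P(\pm1)=0$, we have $|\vp|<1$, and therefore $|\s|\le CM_0$. Thus $\psi'\ge-CM_0\psi^2$, and the claim follows.
\end{proof}

\paragraph{The minimal dose.}
Define
\[
\cD(\eps):=\inf\{D(u):u\in L^2(Q),\ \|\vp(T)+1\|_2\le\eps\}.
\]
Let $\cD_K(\eps)$ be the same infimum under the additional constraint $|\vp|\le K$ in $Q$. Recall that $\nu=1+12(\rho-2)/(6-\rho)$, so that $\nu=1$ when $\rho=2$.

\begin{theorem}\label{dose}
Suppose that {\bf(H1)}--{\bf(H3)} hold. The following bounds are valid as $\eps\to0$.
\begin{enumerate}
\item[\rm(i)] $c\,(\log\frac1\eps)^{1/\nu}\le\cD(\eps)\le C\log\frac1\eps$. In particular, $\cD(\eps)$ is of exact order $\log\frac1\eps$ if $\rho=2$.
\item[\rm(ii)] For every $\rho\in[2,6)$ and every fixed $K>1$, we have $c_K\log\frac1\eps\le\cD_K(\eps)\le C_K\log\frac1\eps$.
\item[\rm(iii)] $\cD_1(\eps)\ge c\,\eps^{-1/N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
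For the upper bounds, apply Theorem \ref{upper} with $M$ a large multiple of $\log(1/\eps)$, taking $\delta=K-1$ in (ii). The lower bound in (i) follows from \eqref{main2}. That in (ii) follows from \eqref{main}, because $|\vp|\le K$ implies $\Lambda\le C_K$. Part (iii) follows from Proposition \ref{slow}(i).
\end{proof}

\paragraph{Optimal values and first-order conditions.}
Problem {\bf(CP)} has a solution by \cite[Thm.~4.1]{CGRS}. We denote its optimal value by $j(R,\beta)$. By \cite[Thms.~4.2 and 4.3]{CGRS}, every optimal control $u$ satisfies
\begin{equation}\label{vi}
\int_Q(r+\beta u)(v-u)\dd x\dd t\ge0\quad\text{for all $v$ with $|v|\le R$},
\end{equation}
where $(p,q,r)$ is the unique weak solution, under homogeneous Neumann conditions, of the adjoint system
\begin{equation}\label{adj}
\begin{split}
&-p_t+\Delta q-F''(\vp)q+P'(\vp)(\s-\mu)(r-p)=0,\qquad q=\Delta p-P(\vp)(p-r),\\
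&-r_t-\Delta r+P(\vp)(r-p)=0,\qquad p(T)=\vp(T)+1,\qquad r(T)=0 .
\end{split}
\end{equation}

\begin{theorem}\label{CP}
Suppose that {\bf(H1)}--{\bf(H3)} hold. There are $R_0,\beta_0>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] If $\beta=0$ and $R\ge R_0$, then
\[
\exp(-CR^\nu)\le j(R,0)\le\exp(-c\sqrt R).
\]
\item[\rm(ii)] If $0<\beta\le\beta_0$ and $R\ge R_0\log^2\frac1\beta$, then
\[
c\beta\big(\log\tfrac1\beta\big)^{14/(7\nu+1)}\le j(R,\beta)\le C\beta\big(\log\tfrac1\beta\big)^3 .
\]
\item[\rm(iii)] In both cases, every optimal state takes values below $-1$. If $\vp_0$ and $\s_0$ are constant, then no optimal control is independent of $x$.
\item[\rm(iv)] Let $\vp_0$ and $\s_0$ be constant, $\beta=0$, and $R\ge R_0$. Then $u\equiv-R$ satisfies \eqref{vi}--\eqref{adj}, with $r>0$ for $t<T$. Nevertheless, $\cJ(u)\ge cR^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
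(i) The lower bound is \eqref{main2} with $D(u)\le TR$. For the upper bound, use Theorem \ref{upper} with $\delta=1$ and $M$ a small multiple of $\sqrt R$.

(ii) Take $M$ a large multiple of $\log(1/\beta)$ in Theorem \ref{upper}. The resulting control is admissible if $R_0$ is large, and its cost is at most $\beta+C\beta M^3$. Conversely, for any admissible control, either $\|\vp(T)+1\|_2\ge\beta^{1/4}$, or \eqref{main2} gives $\|u\|_{L^2(Q)}\ge c(\log\frac1\beta)^{7/(7\nu+1)}$. Each alternative implies the lower bound.

(iii) Let $u$ be optimal. In case (i) we have $M_0\le CR$ and $\|\vp(T)+1\|_2\le Ce^{-c\sqrt R}$. In case (ii) we have $M_0\le C(\log\frac1\beta)^{3/2}$ and $\|\vp(T)+1\|_2\le\beta^{1/4}$. For large $R_0$ and small $\beta_0$, these bounds contradict the lower bound in either part of Proposition \ref{slow}.

(iv) By Proposition \ref{slow}(ii), the state is independent of $x$, $|\vp|<1$, and $\cJ(u)\ge cR^{-2}$. The adjoint system is then solved by functions of $t$ alone. For $w:=p-r$, it reduces to
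\[
w'=\big(P(\vp)(1+F''(\vp))-P'(\vp)(\s-\mu)\big)w,\qquad r'=-P(\vp)w .
\]
Since $w(T)=\vp(T)+1>0$, the function $w$ is positive on $[0,T]$. Hence $r(t)=\int_t^TP(\vp)w\dd\tau>0$ for $t<T$. As $v-u=v+R\ge0$ for every admissible $v$, the inequality \eqref{vi} holds.
\end{proof}

\begin{remark}
For the quartic potential we have $\nu=13$. This loss comes only from the bound on $\Lambda$ in \eqref{a3}, and we do not know whether $\cD(\eps)$ is of order $\log(1/\eps)$ in that case. The sharp exponents in Theorem \ref{CP}(i) and (ii) remain open even for $\rho=2$.
\end{remark}

\end{document}
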